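\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}
\title{Ptolemy's Inequality Shows that the Kiefer-Wolfowitz Algorithm is Asymptotically Efficient for Non-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bandit problem whose actions form a convex, compact subset of $\mathbb{R}^d$ and whose mean reward function changes from time to time. Singh and Banerjee bounded the regret of the Kiefer-Wolfowitz (KW) algorithm with fixed step-size, and deduced that $o(T)$ changes in time $T$ lead to $o(T)$ regret. We give a short proof of their theorem. On average, a KW step is an exact gradient step whose gradient is read at a slightly wrong point. One application of Ptolemy's inequality accounts for this displacement, and one summation over time gives the regret bound. The Lipschitz hypothesis on the gradient becomes unnecessary and the constants improve. An example shows that two expressions in the original statement need correction. The same one-step estimate also handles KW restarted over a sliding window.
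\end{abstract}

\section{Introduction}
In a continuum-armed bandit problem~\cite{agrawal}, a player repeatedly picks a point of a set $\D\subset\mathbb{R}^d$ and receives a random reward whose mean is an unknown function of that point. When this function changes with time, old observations become misleading. The player must then keep learning at a rate which is high enough to follow the changes and low enough to average out the noise.

Singh and Banerjee~\cite{sb} showed that the KW algorithm with a suitable fixed step-size strikes this balance: its regret per unit time vanishes whenever the frequency of changes does. This paper gives a simpler proof of that result, which is Theorem~1 of~\cite{sb}. The argument consists of Lemma~\ref{lem:step} and the inequality~\eqref{eq:sum}, and uses no result from the papers discussed below.

\section{Kiefer-Wolfowitz Algorithm}
Let $\D\subset\mathbb{R}^d$ be convex and compact, with diameter $K>0$, and let $\Pi$ be the Euclidean projection onto $\D$. One step of the KW algorithm~\cite{kw} for a function $f$ has a starting point $x\in\D$, a step-size $\beta>0$ and a width $c>0$. It obtains noisy values $F^{\pm}(i)$ of $f$ at $x\pm c\,e(i)$, where $e(1),\ldots,e(d)$ is the standard basis, and moves to
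\begin{align}\label{eq:kw}
x^{+}=\Pi(x+\beta Y),\qquad Y(i)=\frac{F^{+}(i)-F^{-}(i)}{2c}.
\end{align}
As in~\cite{sb}, these measurements are taken to be available for every $x\in\D$. The analysis in~\cite{sb} assumes that the iterates lie in $\D$, without writing a projection. The map $\Pi$ enforces this, and has no effect when it already holds.

\section{Past Works and Contributions}
Cope~\cite{cope} analyzed the regret of KW for a fixed function. For changing convex losses, regret bounds go back to Zinkevich~\cite{zinkevich} and, with noisy feedback, to Besbes, Gur and Zeevi~\cite{bgz}. Faster rates than those below are known for other algorithms under strong convexity~\cite{liu}. The rewards considered here need not be concave.

The proof in~\cite{sb} has four stages. It expands the squared error after one step into five terms and estimates them, using a Lipschitz condition to compare gradients at two points. It solves the resulting recursion. It sums the solution to get a regret bound for a fixed function. Finally, it applies that bound conditionally between successive changes.

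The last three stages can be replaced by a known device, which is to sum a one-step contraction over the whole horizon and solve for the total error. We take it from Mokhtari et al.~\cite{mokhtari}, who treat exact gradients of strongly convex functions. The first stage of~\cite{sb} followed by this device is the shortest proof that we can assemble from the literature. It still needs the term-by-term estimates and the Lipschitz condition.

Our contribution is to remove these as well. The contraction of an \emph{exact} gradient step is a standard one-line computation, see~\cite[Prop.~1]{rsi}. We observe that Ptolemy's inequality carries it from the point where the gradient is read to the point where the step is taken. Only one gradient appears, so there is nothing for a Lipschitz condition to compare. Working at the point where the gradient is read is familiar from perturbed iterate analysis~\cite{mania}, but we know of no earlier use of Ptolemy's inequality for this purpose.

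We obtain a bound that implies the regret bound of~\cite{sb}, and asymptotic efficiency at the same learning rate. Two expressions in the printed theorem, a noise constant and the exponent of the tuned rate, are incorrect. We prove corrected forms and refute the printed ones in Section~\ref{sec:example}. Section~\ref{sec:window} treats the companion result for sliding windows, under the interpretation given in Section~\ref{sec:defwindow}.

\section{Non-Stationary Rewards and Regret}
At time $s$ an allocation rule $\mathcal{A}$ chooses $X_s\in\D$ using past measurements. The mean reward is an unknown function $f_s$ from a class $\mathcal{C}$. Write $\theta(f)\in\D$ for the maximizer of $f$, and $\theta_s=\theta(f_s)$. An \emph{episode} is a maximal interval of times on which $f_s$ stays the same. The worst-case regret is
\begin{align*}
\Reg(T,\mathcal{A})=\sup\ \E\sum_{s=1}^{T}\big(f_s(\theta_s)-f_s(X_s)\big),
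\end{align*}
where the supremum is over sequences $f_1,\ldots,f_T$ in $\mathcal{C}$ with at most $\Delta_T\geq1$ episodes. Following~\cite{sb}, regret is charged at $X_s$ and not at the measurement points. The rule is \emph{asymptotically efficient} if $\Reg(T,\mathcal{A})/T\to0$.

\section{Conditions on the Function Class $\mathcal{C}$}
We keep the numbering of~\cite{sb}. Each condition is required for all $f\in\mathcal{C}$ and $x\in\D$, with $\theta=\theta(f)$ and with positive constants that depend on neither $f$ nor $x$.

\begin{condition}\label{c1}
The function $f$ is differentiable, and
\begin{align}
(x-\theta)^{\intercal}\nabla f(x)&\leq-K_1\|x-\theta\|^2,\label{eq:cl}\\
\|\nabla f(x)\|&\leq K_2\|x-\theta\|.\label{eq:lbg}
\end{align}
\end{condition}
By the Cauchy-Schwarz inequality, this forces $K_1\leq K_2$.

\begin{condition}\label{c2}
$f(\theta)-f(x)\leq K_3\|x-\theta\|^2$.
\end{condition}

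\begin{condition}\label{c3}
Given the measurements from earlier times, a measurement of $f$ at a point $z$ has mean $f(z)$ and variance at most $\sigma^2$.
\end{condition}

\begin{condition}\label{c4}
For each width $c\leq\bar c$ there is $\epsilon\in(0,c^2)$, independent of $f$ and $x$, such that the estimate in~\eqref{eq:kw} has mean $\E Y=\nabla f(y)$ for some $y\in\D$ with $\|y-x\|\leq\epsilon$.
\end{condition}
That $y\in\D$ is implicit in~\cite{sb}, where~\eqref{eq:lbg} is applied at $y$. All widths below are at most $\bar c$. The next condition serves only to express our bound in the constants of~\cite{sb}.

\begin{condition}\label{c5}
$\|\nabla f(x)-\nabla f(z)\|\leq K_4\|x-z\|$ whenever $z\in\D$ and $\|x-z\|\leq\epsilon$.
\end{condition}

\section{Two Variants of the KW Algorithm}
\subsection{Fixed step-size ($KW_\beta$)}
Start from any $X_1\in\D$. Obtain $X_{s+1}$ from $X_s$ by the step~\eqref{eq:kw} for $f_s$, with the same $\beta$ and $c$ at all times. When the algorithm is tuned, the two parameters are linked as follows.

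\begin{condition}\label{c6}
$\beta=c^{2/(1-\alpha)}$ for a fixed $\alpha\in(0,1)$.
\end{condition}

\subsection{Sliding window of length $L$ ($KW_L$)}\label{sec:defwindow}
For $s\leq L$ play a fixed point $X_1\in\D$. For $s>L$ play the end point of a run of $L$ steps~\eqref{eq:kw} that starts from $X_1$ and takes its measurements at times $s-L,\ldots,s-1$. The $n$-th step of a run uses the classical parameters
\begin{align*}
\beta_n=b/n,\qquad c_n=\bar c\,n^{-1/4},\qquad b\geq1/(2K_1).
\end{align*}
Up to $L$ runs are in progress at once, each with its own measurements.

This restart rule is the one that~\cite{sb} describes in words and relies on in its analysis. The formula displayed there is different: it has increasing weights, reuses old gradient estimates, and expresses $X_s$ through an estimate taken at $X_s$ itself. We make no claim about that formula.

\section{Preliminary Result for a Single Step}
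Ptolemy's inequality (see, e.g.,~\cite{km}) says that for $u,v,w\in\mathbb{R}^d$,
\begin{align}\label{eq:ptolemy}
\|u\|\,\|v-w\|\leq\|v\|\,\|u-w\|+\|w\|\,\|u-v\|.
\end{align}
This is trivial if one of the vectors is zero. Otherwise it is the triangle inequality for their images under $p\mapsto p^*=p/\|p\|^2$, because $\|p^*-q^*\|=\|p-q\|/(\|p\|\,\|q\|)$.

Define
\begin{align*}
\rho=\big(1-2\beta K_1+\beta^2K_2^2\big)^{1/2}.
\end{align*}
Since $0<K_1\leq K_2$, we have $|1-\beta K_2|\leq\rho\leq1+\beta K_2$.

\begin{lemma}\label{lem:step}
Under Conditions~\ref{c1},~\ref{c3} and~\ref{c4}, for every $\beta>0$ the step~\eqref{eq:kw} satisfies
\begin{align}\label{eq:step}
\E\|x^{+}-\theta\|^2\leq\big(\rho\|x-\theta\|+\beta K_2\epsilon\big)^2+\frac{d\sigma^2\beta^2}{c^2}.
\end{align}
\end{lemma}
\begin{proof}
Take $y$ from Condition~\ref{c4}, and put
\begin{align*}
u=y-\theta,\qquad v=x-\theta,\qquad w=-\beta\nabla f(y).
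\end{align*}
Condition~\ref{c1} at $y$ reads $u^{\intercal}w\geq\beta K_1\|u\|^2$ and $\|w\|\leq\beta K_2\|u\|$, so that $\|u-w\|\leq\rho\|u\|$. Also $\|u-v\|\leq\epsilon$. Dividing~\eqref{eq:ptolemy} by $\|u\|$ therefore gives
\begin{align}\label{eq:mean}
\|v-w\|\leq\rho\|v\|+\beta K_2\epsilon.
\end{align}
(If $u=0$, then $w=0$ and $\|v\|\leq\epsilon$, so~\eqref{eq:mean} follows from $\rho+\beta K_2\geq1$.)

The vector $x+\beta Y-\theta$ has mean $v-w$. Each of its $d$ coordinates has standard deviation at most $\beta(\sigma+\sigma)/(2c)$. Its mean square is thus at most the right side of~\eqref{eq:step}, and $\Pi$ does not increase the distance to $\theta\in\D$.
\end{proof}

\section{Regret Analysis of $KW_\beta$}
Let $0<\beta<2K_1/K_2^2$, which means that $\rho<1$. Since $\rho\|x-\theta\|\leq K$, the right side of~\eqref{eq:step} is at most $\rho^2\|x-\theta\|^2+h(\beta)$, where
\begin{align*}
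h(\beta)=\frac{d\sigma^2\beta^2}{c^2}+2KK_2\beta\epsilon+\beta^2K_2^2\epsilon^2.
\end{align*}
Fix $f_1,\ldots,f_T$, and put $m_s=\E\|X_s-\theta_s\|^2$ and $S=\sum_{s=1}^T m_s$. At the first time of an episode, $m_s\leq K^2$. At every other time $\theta_s=\theta_{s-1}$, and Lemma~\ref{lem:step}, applied given the past, yields $m_s\leq\rho^2m_{s-1}+h(\beta)$. Adding these $T$ inequalities,
\begin{align}\label{eq:sum}
S\leq K^2\Delta_T+\rho^2S+h(\beta)T.
\end{align}
By Condition~\ref{c2} the regret is at most $K_3S$. This proves part (i) of the following theorem. Parts (ii) and (iii) put it in the form of~\cite{sb}, whose notation is $\tilde\sigma^2=4d\sigma^2$ and
\begin{align*}
\gamma&=1-2\beta K_1+2\beta^2K_2^2,\\
H(\beta)&=\frac{\tilde\sigma^2\beta^2}{c^2}+2KK_4\beta\epsilon+2\beta^2K_2^2\epsilon^2,\\
\beta^\star&=\left(\frac{K^2}{\tilde\sigma^2}\cdot\frac{\Delta_T}{T}\right)^{1/(2+\alpha)}.
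\end{align*}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c1}--\ref{c4}.

(i) For $0<\beta<2K_1/K_2^2$,
\begin{align}\label{eq:main}
\Reg(T,KW_\beta)\leq K_3\,\frac{h(\beta)T+K^2\Delta_T}{1-\rho^2}.
\end{align}

(ii) If Condition~\ref{c5} holds and $\gamma<1$, then
\begin{align}\label{eq:sb}
\Reg(T,KW_\beta)\leq K_3\,\frac{H(\beta)T+K^2\Delta_T}{1-\gamma}.
\end{align}

(iii) If Condition~\ref{c6} holds and $\beta=\beta^\star<2K_1/K_2^2$, then
\begin{align}
\frac{\Reg(T,KW_{\beta^\star})}{T}&\leq\frac{K_3}{2K_1-\beta K_2^2}\Big(d\sigma^2\beta^{\alpha}+2KK_2\beta^{1-\alpha}\notag\\
&\qquad+K_2^2\beta^{3-2\alpha}+\tilde\sigma^2\beta^{1+\alpha}\Big).\label{eq:tuned}
\end{align}
In particular, for every $\alpha\in(0,1)$, $KW_{\beta^\star}$ is asymptotically efficient when $\Delta_T=o(T)$.
\end{theorem}
\begin{proof}
(ii) By~\eqref{eq:lbg}, $\nabla f(\theta)=0$. Applying Condition~\ref{c5} to short pieces of the segment from $\theta$ to $x$ gives $\|\nabla f(x)\|\leq K_4\|x-\theta\|$. We may thus use (i) with $\min(K_2,K_4)$ in place of $K_2$. Then $\rho^2\leq\gamma$ and $h(\beta)\leq H(\beta)$, term by term.

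(iii) In~\eqref{eq:main}, substitute $1-\rho^2=\beta(2K_1-\beta K_2^2)$, $\epsilon<c^2=\beta^{1-\alpha}$ and $K^2\Delta_T/T=\tilde\sigma^2\beta^{2+\alpha}$. If $\Delta_T=o(T)$, then $\beta^\star$ and $c$ tend to $0$. Hence~\eqref{eq:tuned} applies for all large $T$, and its right side tends to $0$.
\end{proof}

\subsection{Why the printed statement needs correction}\label{sec:example}
Theorem~\ref{thm:main} departs from the statement in~\cite{sb} in two places. First, the tuned bound is printed there with order $(\Delta_T/T)^{1/(2+\alpha)}$, that is, $O(\beta^\star)$, which is smaller than~\eqref{eq:tuned}. Second, $H(\beta)$ is printed with $\sigma^2$, although the accompanying proof produces $\tilde\sigma^2$. The following example, which plays no part in our proof, refutes both printed forms.

Let $\D=[-1,1]^d$, $f_s(x)=-\|x\|^2/2$ for all $s$, and $X_1=0$. Let the measurement errors be independent standard Gaussians. Central differences are exact for a quadratic. So Conditions~\ref{c1}--\ref{c5} hold with $K_1=K_2=K_4=1$, $K_3=1/2$, any $\sigma>1$ and any $\epsilon\in(0,c^2)$. Take $\Delta_T=1$, $\beta=\beta^\star$, $c^2=\beta^{1-\alpha}$ and $\epsilon=\beta$, and let $T\to\infty$.

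Without projection the iterates would be $W_1=0$ and $W_{s+1}=(1-\beta)W_s+\beta Z_s$, with independent $Z_s\sim N(0,I/(2c^2))$. Thus $W_s\sim N(0,\nu_sI)$, where for $\beta<1$
\begin{align*}
\nu_s=\frac{\beta^\alpha\big(1-(1-\beta)^{2s-2}\big)}{4-2\beta}\leq\frac{\beta^\alpha}{2}.
\end{align*}
The event $B$ that $W_s\notin\D$ for some $s\leq T$ has probability at most $2dT\exp(-\beta^{-\alpha})$, which tends to $0$. Outside $B$ we have $X_s=W_s$ for all $s\leq T$. Since $\E\|W_s\|^4\leq3d^2\nu_s^2$, the Cauchy-Schwarz inequality gives
\begin{align*}
\E\|X_s\|^2\geq d\nu_s\big(1-\sqrt{3\mathbb{P}(B)}\big).
\end{align*}
As $\beta T\to\infty$, the average of $\nu_1,\ldots,\nu_T$ is asymptotic to $\beta^\alpha/4$. Therefore
\begin{align*}
\Reg(T,KW_{\beta^\star})/T\geq(1-o(1))\,d\beta^\alpha/8.
\end{align*}
This is not $O(\beta)$, so a term of order $\beta^\alpha$ in~\eqref{eq:tuned} is unavoidable. Moreover,~\eqref{eq:sb} with $\sigma^2$ in place of $\tilde\sigma^2$ would bound the same quantity by $(1+o(1))\sigma^2\beta^\alpha/4$, which fails when $d>2\sigma^2$.

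\section{Regret Analysis of $KW_L$}\label{sec:window}
For the sliding window,~\cite{sb} appeals to Chung's lemma by way of~\cite{cope}. Lemma~\ref{lem:step} makes this unnecessary. We multiply its $n$-th instance by $n$ and telescope, a device used for stochastic subgradient methods in~\cite{lsb}.

\begin{lemma}\label{lem:run}
Assume Conditions~\ref{c1},~\ref{c3} and~\ref{c4}. Let $U_1,\ldots,U_{L+1}$ be a run as in Section~\ref{sec:defwindow}, all of whose steps measure the same $f\in\mathcal{C}$. Then $\E\|U_{L+1}-\theta\|^2\leq K_5/\sqrt L$ for every $L\geq1$, where
\begin{align*}
\frac{K_5}{2}=\frac{d\sigma^2b^2}{\bar c^{\,2}}+2KK_2b\,\bar c^{\,2}+b^2K_2^2(K+\bar c^{\,2})^2.
\end{align*}
\end{lemma}
\begin{proof}
Since $\rho\leq1+\beta K_2$ and $\|x-\theta\|\leq K$, the square on the right side of~\eqref{eq:step} is at most
\begin{align*}
(1-2\beta K_1)\|x-\theta\|^2+2KK_2\beta\epsilon+\beta^2K_2^2(K+\epsilon)^2.
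\end{align*}
At step $n$ we have $2\beta_nK_1\geq1/n$ and $\epsilon<\bar c^{\,2}/\sqrt n$. Hence $q_n=\E\|U_n-\theta\|^2$ satisfies
\begin{align*}
nq_{n+1}\leq(n-1)q_n+\frac{K_5}{2\sqrt n}.
\end{align*}
Summing over $n\leq L$ gives $Lq_{L+1}\leq K_5\sqrt L$.
\end{proof}

\begin{theorem}\label{thm:window}
Under Conditions~\ref{c1}--\ref{c4},
\begin{align}\label{eq:window}
\Reg(T,KW_L)\leq\frac{K_3K_5T}{\sqrt L}+K_3K^2L\Delta_T.
\end{align}
With $r=\Delta_T/T$ and $L^\star=\big\lceil(K_5/(2K^2r))^{2/3}\big\rceil$,
\begin{align*}
\frac{\Reg(T,KW_{L^\star})}{K_3T}\leq\big(2^{1/3}+2^{-2/3}\big)(K_5K)^{2/3}r^{1/3}+K^2r.
\end{align*}
Hence $KW_{L^\star}$ is asymptotically efficient when $\Delta_T=o(T)$.
\end{theorem}
\begin{proof}
At most $L\Delta_T$ times lie among the first $L$ of their episode, and each costs at most $K_3K^2$. At any other time $f_{s-L}=\cdots=f_s$, so Lemma~\ref{lem:run} bounds the expected cost by $K_3K_5/\sqrt L$. This is~\eqref{eq:window}. Substituting $L^\star$ gives the second bound, in which $K^2r$ accounts for the rounding.
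\end{proof}

The bound~\eqref{eq:window} has $K^2$ where Theorem~2 of~\cite{sb} has $K$, because the quantity being bounded is a squared distance. We have also kept the factor $K_3$ in the tuned bound.

\begin{thebibliography}{99}
\bibitem{agrawal}
R.~Agrawal, ``The continuum-armed bandit problem,'' \emph{SIAM J. Control Optim.}, vol.~33, no.~6, pp.~1926--1951, 1995.

\bibitem{sb}
R.~Singh and T.~Banerjee, ``Kiefer-Wolfowitz algorithm is asymptotically efficient for a class of non-stationary bandit problems,'' arXiv:1702.08000, 2017.

\bibitem{kw}
J.~Kiefer and J.~Wolfowitz, ``Stochastic estimation of the maximum of a regression function,'' \emph{Ann. Math. Statist.}, vol.~23, no.~3, pp.~462--466, 1952.

\bibitem{cope}
E.~W. Cope, ``Regret and convergence bounds for a class of continuum-armed bandit problems,'' \emph{IEEE Trans. Automat. Control}, vol.~54, no.~6, pp.~1243--1253, 2009.

\bibitem{zinkevich}
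M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{bgz}
O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol.~63, no.~5, pp.~1227--1244, 2015.

\bibitem{liu}
X.~Liu, D.~Baudry, J.~Zimmert, P.~Rebeschini, and A.~Akhavan, ``Non-stationary bandit convex optimization: A comprehensive study,'' arXiv:2506.02980, 2025.

\bibitem{mokhtari}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' arXiv:1603.04954, 2016.

\bibitem{rsi}
C.~Guille-Escuret, B.~Goujaud, A.~Ibrahim, and I.~Mitliagkas, ``Gradient descent is optimal under lower restricted secant inequality and upper error bound,'' arXiv:2203.00342, 2022.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2202--2229, 2017.

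\bibitem{km}
M.~S. Klamkin and A.~Meir, ``Ptolemy's inequality, chordal metric, multiplicative metric,'' \emph{Pacific J. Math.}, vol.~101, no.~2, 1982.

\bibitem{lsb}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
\end{thebibliography}
\end{document}
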